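# Markov Parameter Identification for Switched Systems: The Hyperbolic Radius of the Pole Region Determines the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much data is needed to identify all Markov parameters of a switched linear system of unknown order, given a region $K$ that contains the poles of its $m$ modes. The poles may be complex, and the modes need not commute. The answer is governed by the radius $r$ of the smallest pseudohyperbolic disk containing $K$. In the noise-free case, experiments with fewer than $T$ dwell intervals determine every Markov parameter to within $r^T$. This is optimal up to a factor $O(T)$ for every $K$ and every $m\ge2$. In the noisy case, accuracy $\delta$ takes $\delta^{-\kappa}$ samples, where $\kappa\sim\log m/\log(1/r)$ as $m\to\infty$. When $K$ is a disk with $r\ge1/2$, the same formula holds up to absolute constants for every $m\ge2$. The upper bounds are attained by an explicit linear estimator under a quadratic stability condition. The noisy lower bounds hold for all estimators and all adaptive experiments.

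## 1. Introduction

The Markov parameters of a linear system describe its input-output behavior completely, and they can be estimated without recovering a state-space model. A finite experiment, however, shows only finitely many of them. The rest must be inferred from prior knowledge, most commonly a region containing the poles. It is natural to ask how much this knowledge is worth.

For Linear Time-Invariant (LTI) systems with real poles in $[-\rho,\rho]$, Li and Mo (2023) express every Markov parameter approximately as a combination of the first $T$, with coefficients that do not depend on the system. Accuracy $\delta$ then needs $T=O(\log(1/\delta)/\sqrt{1-\rho})$, whereas truncation needs order $\log(1/\delta)/(1-\rho)$. They leave complex poles open. Pole regions are also used to select Laguerre and other orthogonal bases (Wahlberg, 1991). Li et al. (2025) prove that the best such bases converge at a rate given by the hyperbolic Chebyshev constant of the region.

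For switched systems the stakes are higher. There are $m^T$ Markov parameters of length $T$, so the window length enters the *exponent* of the sample complexity. Sarkar et al. (2019) treat unknown order by truncating a Hankel matrix. For mean-square spectral radius $\rho^2$, their rate in a probability-weighted norm corresponds to $\delta^{-\kappa}$ samples with

$$\kappa=\frac{\log m}{\log(1/\rho)}+2. \tag{1}$$

The bounds for bilinear systems in Sattar et al. (2026) are also exponential in the truncation window. Rácz et al. (2025) obtain the parametric rate for a Ho-Kalman algorithm, but require a known order, a well-conditioned Hankel matrix and a contraction factor below $1/m$. These bounds use a decay rate and no further information on the poles. Tóth et al. (2009) do use frozen poles to select bases for parameter-varying models, with a criterion taken from the frozen LTI systems.

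The obstacle is that the modes have no common eigenbasis, so the problem does not reduce to scalar approximation on the pole region. For positive semidefinite contractions, low-degree approximations of ordered products have recently appeared in quantum computing (*Free-Reflection Quantum Signal Processing*, 2026, Section 5). We are not aware of an optimal rate for a general pole region, or of a matching statistical lower bound.

This paper makes three contributions.

- We construct a linear estimator of all Markov parameters, for an arbitrary complex pole region, with bias at most $r^T$. We prove that no method using equally few switches has a better exponential rate (Theorem 1). For real poles, experiments of length $T$ suffice (Theorem 2).
- Our main result determines the minimax sample complexity exponent for every pole region, with its exact leading constant as $m\to\infty$. The decay rate $\rho$ in (1) is replaced by the hyperbolic radius $r$ (Theorem 3).
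- For disks with $r\ge1/2$, we determine the exponent up to absolute constants for every $m\ge2$. We also show that (1) is exact for a disk centered at the origin, so the improvement is due to the location of the poles (Theorem 4).

Section 2 states the problem. Sections 3 and 4 treat exact and noisy data. Section 5 evaluates the bounds on examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Formulation

We study the single-input single-output switched system

$$x_{t+1}=A_{\sigma_t}x_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\eta_t,\qquad x_0=0. \tag{2}$$

The mode $\sigma_t$ belongs to $[m]=\{1,\dots,m\}$, where $m\ge2$. The state dimension is unknown and arbitrary. The noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,1)$ are all independent, and $0\preceq Q\preceq I$ is unknown. For a word $w=w_1\cdots w_k$ over $[m]$, of length $|w|=k\ge0$, put

$$A_w=A_{w_k}\cdots A_{w_1},\qquad H_w=CA_wB.$$

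The numbers $H_w$ are the Markov parameters. A *run*, or dwell interval, of $w$ is a maximal block of equal consecutive letters.

The pole region $K$ is a compact subset of the open unit disk. It is symmetric about the real axis and has at least two points. Let $\rho=\max_{\lambda\in K}|\lambda|$ and $\tau=1/(1-\rho)$. Define the *hyperbolic radius* of $K$, measured in the pseudohyperbolic metric, by

$$r=\min_{-1<c<1}\ \max_{\lambda\in K}\left|\frac{\lambda-c}{1-c\lambda}\right|,\qquad g=\log\frac1r. \tag{3}$$

The maximum tends to $1$ as $|c|\to1$, so the minimum is attained, and $0<r\le\rho$. Fix a minimizer $c$ and write $b(\lambda)=(\lambda-c)/(1-c\lambda)$. The set $\{|b|\le r\}$ contains $K$. It is the Euclidean disk with center and radius

$$z_0=\frac{c(1-r^2)}{1-c^2r^2},\qquad R=\frac{r(1-c^2)}{1-c^2r^2}.$$

If $K$ is itself a disk, the two coincide.

**Assumption 1.** $\|B\|\le1$, $\|C\|\le1$, and $\|A_i-z_0I\|\le R$ for all $i\in[m]$.

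Unless subscripted, norms are Euclidean or spectral. Call a system *$K$-normal* if $\|B\|,\|C\|\le1$ and every $A_i$ is a normal matrix with eigenvalues in $K$. Such systems satisfy Assumption 1.

The upper bounds in Theorems 1, 3 and 4 need only Assumption 1, and all lower bounds use only $K$-normal systems. We therefore fix any *model class* that contains all $K$-normal systems and whose members satisfy Assumption 1.

**Remark 1.** Up to a change of coordinates, the condition on the modes says that $(A_i-z_0I)^\top P(A_i-z_0I)\preceq R^2P$ for a common $P\succ0$. This is the usual quadratic pole-placement condition for a disk (Chilali and Gahinet, 1996). It allows non-diagonalizable modes. The product $\|B\|\|C\|$ plays the role of the energy $C_m$ of Li and Mo (2023).

At each step, an *identification procedure* either resets the state to zero or chooses $\sigma_t\in[m]$ and $u_t\in[-1,1]$. It then observes the next output. Its choices may be random and may depend on all past data.

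**Problem 1.** Find the least number of steps $N(\delta)$ with which some procedure guarantees

$$\mathbb P\Big(\sup_w|\hat H_w-H_w|\le\delta\Big)\ge\frac34$$

for every system in the model class. The supremum is over words of all lengths.

We denote by $\kappa_-$ and $\kappa_+$ the lower and upper limits of $\log N(\delta)/\log(1/\delta)$ as $\delta\to0$.

## 3. Identification in the Noise-Free Case

We apply the Laguerre change of variable to each mode separately. Write $b(z)=\sum_j\beta_jz^j$ and $b^{-1}(z)=(c+z)/(1+cz)=\sum_j\gamma_jz^j$, so that

$$\beta_0=-c,\quad \gamma_0=c,\qquad \beta_j=(1-c^2)c^{j-1},\quad \gamma_j=(1-c^2)(-c)^{j-1}\quad(j\ge1).$$

Let $Z_i=b(A_i)$. For $v=v_1\cdots v_t$, define

$$G_v=CZ_{v_t}\cdots Z_{v_1}B=\sum_{j_1,\dots,j_t\ge0}\beta_{j_1}\cdots\beta_{j_t}\,H_{v_1^{j_1}\cdots v_t^{j_t}}, \tag{4}$$

where $i^j$ is the letter $i$ repeated $j$ times. The series converges absolutely and involves only words with at most $t$ runs.

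For a word $w$ of length $k$, let

$$a(w,v)=\sum_{(j_1,\dots,j_k):\ w_1^{j_1}\cdots w_k^{j_k}=v}\gamma_{j_1}\cdots\gamma_{j_k}.$$

This finite sum does not depend on the system. For an integer $T\ge1$, the estimator is

$$\hat H_w=\sum_{|v|<T}\big(1-r^{2(T-|v|)}\big)\,a(w,v)\,G_v. \tag{5}$$

### 3.1 Performance Analysis

The next theorem is proved in Appendix B.

**Theorem 1.**

(i) *Under Assumption 1, the estimator (5) satisfies $|H_w-\hat H_w|\le r^T$ for every word $w$. Moreover, $\sum_v a(w,v)^2=1$.*

(ii) *There is $c_K>0$, depending only on $K$, with the following property. For every $m\ge2$ and $T\ge1$, some $K$-normal system has $H_v=0$ for all $v$ with fewer than $T$ runs, while $\sup_w|H_w|\ge c_Kr^T/T$.*

**Remark 2.** Replacing $C$ by $-C$ in (ii) changes no noise-free experiment with fewer than $T$ runs, whatever its input and duration. Hence the minimax error from all such experiments lies between $c_Kr^T/T$ and $r^T$.

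**Remark 3.** For LTI systems, $r$ is the rate of the best Laguerre basis. Bases with many distinct poles can do better and reach the hyperbolic Chebyshev constant (Li et al., 2025). Theorem 1 shows that the Laguerre rate is the optimal rate per dwell interval, even if each interval is arbitrarily long.

### 3.2 Real Poles

Let $K=[\lambda_-,\lambda_+]$ and $\Delta=\lambda_+-\lambda_-$. Then $b(\lambda_\pm)=\pm r$. Invariance of the pseudohyperbolic distance gives

$$g=\operatorname{arccosh}\frac{1-\lambda_-\lambda_+}{\lambda_+-\lambda_-}. \tag{6}$$

In this case short experiments suffice. For $|w|=k$, let $S_t(w)$ be the average of $H_v$ over the $\binom kt$ subsequences $v$ of $w$ of length $t$. The next theorem is proved in Appendix C.

**Theorem 2.** *For $k\ge T$, there are real coefficients $\alpha_0,\dots,\alpha_{T-1}$, depending only on $k$, $T$ and $K$, such that*

$$\Big|H_w-\sum_{t<T}\alpha_tS_t(w)\Big|\le r^T,\qquad \|\boldsymbol\alpha\|_1\le2\sqrt T\,(10/\Delta)^T.$$

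*The first inequality holds for every word of length $k$ and every system with $\|B\|,\|C\|\le1$ whose modes are symmetric with eigenvalues in $K$.*

**Remark 4.** If all modes are equal, this estimator has the form used by Li and Mo (2023). For $K=[0,\rho]$ we have $g\ge\sqrt{2(1-\rho)}$, so their square-root gain survives arbitrary switching. This case is close to the quantum result cited in Section 1. For $K=[-\rho,\rho]$ we have $r=\rho$, and Theorem 1(ii) shows that two modes already destroy the gain.

## 4. Identification in the Noisy Case

### 4.1 Identification Algorithm

Formula (4) can be sampled by drawing the dwell times at random. Put

$$\Lambda=\sum_j|\beta_j|=1+2|c|<3,\qquad \bar\rho=|z_0|+R<1,\qquad\bar\tau=\frac1{1-\bar\rho}.$$

**Algorithm 1.** Given $\delta\in(0,1)$, set

$$T=\Big\lceil\frac{\log(2/\delta)}g\Big\rceil,\qquad k_0=\Big\lceil\bar\tau\log\frac1\delta\Big\rceil,\qquad M=\Big\lceil\frac{24\bar\tau\Lambda^{2T}}{\delta^2}\log(16m^{k_0})\Big\rceil.$$

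1. For each word $v=v_1\cdots v_t$ with $t<T$, run $M$ independent episodes as follows.
   - Draw $j_1,\dots,j_t$ independently, with $\mathbb P(j)=|\beta_j|/\Lambda$.
   - Reset the state and apply a unit impulse.
   - With zero input, hold mode $v_1$ for $j_1$ steps, then $v_2$ for $j_2$ steps, and so on.
   - Multiply the last output by $\Lambda^t\prod_i\operatorname{sgn}\beta_{j_i}$.
2. Let $\tilde G_v$ be the mean of these $M$ numbers.
3. For $|w|<k_0$, return (5) with $\tilde G_v$ in place of $G_v$. For longer words, return $0$.

The algorithm is aborted if it would use more than $8(2+T\bar\tau)m^TM$ steps.

### 4.2 Minimax Sample Complexity

The main result is proved in Appendix D.

**Theorem 3.** *For every pole region $K$ and every $m\ge2$,*

$$\frac{\log m-14\log(2\tau\log 2m)}{\log(1/r)}\ \le\ \kappa_-\ \le\ \kappa_+\ \le\ \frac{\log m+2\log\Lambda}{\log(1/r)}+2. \tag{7}$$

*Algorithm 1 achieves the upper bound. In particular, for each fixed $K$,*

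$$\lim_{m\to\infty}\frac{\kappa_\pm}{\log m}=\frac1{\log(1/r)}.$$

The lower bound in (7) is informative when $m$ is large compared with a power of $\tau$. The next theorem, proved in Appendix E, covers fewer modes.

**Theorem 4.**

(i) *If $K=\{|\lambda|\le\rho\}$, then $\kappa_-=\kappa_+$ is given by (1) for every $m\ge2$.*

(ii) *If $K$ is any disk with $r\ge1/2$, then for every $m\ge2$,*

$$\frac{\log m}{6\log(1/r)}\le\kappa_-\le\kappa_+\le\frac{\log(36m)}{\log(1/r)}.$$

(iii) *If $K=[0,\rho]$, $\rho\ge1/2$ and $m\ge64\tau$, then*

$$\frac{\log m}{13\sqrt{1-\rho}}\le\kappa_-\le\kappa_+\le\frac{\log(9m)}{\sqrt{2(1-\rho)}}+2.$$

**Remark 5.** The hard systems in Theorem 3 use only three poles and their conjugates. To leading order, knowing these poles exactly is thus worth no more than knowing the surrounding disk. For fixed $K$ and $m$, the hard systems have order $O(\log(1/\delta))$, so the lower bound does not rest on very large state spaces.

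**Remark 6.** When Algorithm 1 succeeds, its model predicts the noise-free output to within $(k_0+\bar\tau)\delta$. This holds at all times, for all switching signals and all inputs bounded by one. Conversely, such a worst-case output error bounds the error of each Markov parameter. The bounds of Theorems 3 and 4 therefore also hold for identification in the worst-case peak-to-peak gain.

**Remark 7.** For symmetric modes, the switching need not be designed. Uniformly random switching starts with each word of length less than $T$ with probability at least $m^{-T}$. Estimate these Markov parameters by sample means to accuracy $\delta(\Delta/10)^T/(4\sqrt T)$, and apply Theorem 2. This gives the exponent $\log(100m/\Delta^2)/g+2$, which has the optimal leading term.

## 5. Numerical Examples

The table evaluates the bounds for three disks, all with $\rho=0.99$. The entries come from (6), (7) and Theorem 4(i), and are not simulations. The truncation exponent (1) equals the first row in all three cases.

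| Real diameter of $K$ | $\log(1/r)$ | Exponent, $m=2$ | Exponent, $m=10$ |
|---|---|---|---|
| $[-0.99,\ 0.99]$ | $0.01005$ | $71.0$ | $231.1$ |
| $[0,\ 0.99]$ | $0.1420$ | $\le21.1$ | $\le32.4$ |
| $[0.98,\ 0.99]$ | $1.756$ | $\le3.7$ | $\le4.6$ |

The last row illustrates a general effect. For the disk with diameter $[1-2\epsilon,1-\epsilon]$, formula (6) gives $g\to\operatorname{arccosh}3$ as $\epsilon\to0$. The minimax exponent stays bounded, while (1) grows like $1/\epsilon$. Long memory alone therefore does not force a large exponent.

## 6. Conclusion

The hyperbolic radius of the pole region governs the identification of all Markov parameters of a switched system. It gives the exact noise-free rate per dwell interval for any number of modes, and the exact leading term of the sample complexity exponent for many modes. A linear estimator that never forms a state-space model attains both. For a fixed small number of modes, we have determined the noisy exponent exactly for centered disks, and up to constants for other disks with $r\ge1/2$. We do not determine it for other regions.

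## Appendix A. Preliminary Lemmas

**Complex realizations.** The lower bounds may be constructed with complex matrices. Regard $\mathbb C^n$ as $\mathbb R^{2n}$ and take $\operatorname{Re}(Cx)$ as the output. Normal modes with eigenvalues in $K$ become real normal modes with eigenvalues in $K$, because $K$ is symmetric. The Markov parameters become $\operatorname{Re}H_w$. By first multiplying $C$ by a unimodular scalar, we preserve the modulus of any one chosen $H_w$. No modulus increases.

**Lemma 1.** *There are $\lambda_1,\lambda_2,\lambda_3\in K$, unimodular numbers $\omega_j$, and weights $\mu_j\ge0$ with sum one, such that*

$$b(\lambda_j)=r\omega_j,\qquad\sum_{j=1}^3\mu_j\omega_j=0,\qquad|\lambda_1-\lambda_2|\ge\frac r{2\tau}.$$

*Proof.* The set $E=\{z\in b(K):|z|=r\}$ is compact and symmetric about the real axis. For real $\epsilon\to0$, uniformly on $b(K)$,

$$\left|\frac{z-\epsilon}{1-\epsilon z}\right|^2=|z|^2-2\epsilon(1-|z|^2)\operatorname{Re}z+O(\epsilon^2).$$

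Composing $b$ with this Möbius map replaces $c$ by $(c+\epsilon)/(1+c\epsilon)$. If $\operatorname{Re}z$ had one strict sign on $E$, a small $\epsilon$ of that sign would decrease the maximum in (3). Hence $E$ has a point with $\operatorname{Re}z\le0$ and a point with $\operatorname{Re}z\ge0$. By symmetry, $0$ lies in the convex hull of $E$. Carathéodory's theorem gives the three points, possibly with repetition, and their weights.

Since $\sum_j\mu_j\omega_j\bar\omega_1=0$, we may relabel so that $\operatorname{Re}(\omega_2\bar\omega_1)\le0$. By invariance of the pseudohyperbolic distance,

$$\frac{|\lambda_1-\lambda_2|}{|1-\bar\lambda_1\lambda_2|}=\frac{r|\omega_1-\omega_2|}{|1-r^2\bar\omega_1\omega_2|}\ge\frac r2.$$

Finally, $|1-\bar\lambda_1\lambda_2|\ge1-\rho^2\ge1/\tau$. ∎

The next lemma is a classical summation method (Babenko, 1958).

**Lemma 2.** *Let $F(\zeta)=\sum_jF_j\zeta^j$ be analytic near the disk $|\zeta|\le1/r$ and bounded by one on it. Put $\mathcal L_TF=\sum_{j<T}(1-r^{2(T-j)})F_j$. Then $|F(1)-\mathcal L_TF|\le r^T$.*

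*Proof.* The Poisson kernel $P_r(\theta)=\sum_{j\in\mathbb Z}r^{|j|}e^{ij\theta}$ is positive and has mean one. The claim follows from

$$F(1)-\mathcal L_TF=r^T\sum_{j\ge0}r^{|j-T|}r^{-j}F_j=\frac{r^T}{2\pi}\int_0^{2\pi}F(e^{i\theta}/r)\,e^{-iT\theta}P_r(\theta)\,d\theta.\qquad∎$$

**Lemma 3.** *Let $\mathcal S$ be a random $K$-normal system taking finitely many values. Suppose that always $\sup_w|H_w|>2\delta$, and that $\mathbb E|H_w|^2\le\varepsilon_{|w|}^2$ for every word $w$, where $\varepsilon_\ell\geq 0$. Then $N(\delta)\ge\varepsilon^{-2}$, where $\varepsilon=\sum_{\ell\ge0}\varepsilon_\ell$.*

*Proof.* Take $Q=0$ and a successful procedure with $N$ steps. Let $P_{\mathcal S}$ be the law of its record under $\mathcal S$, and let $P_0$ be the law under a system with $C=0$.

Given the past and the current action, the next output is Gaussian with variance one. Its mean is zero under $P_0$. Under $P_{\mathcal S}$, its mean $\bar y_t$ is a sum of Markov parameters, at most one of each length, multiplied by inputs in $[-1,1]$. For each fixed history, Minkowski's inequality gives $\mathbb E_{\mathcal S}\bar y_t^2\le\varepsilon^2$. The law $P_0$ does not depend on $\mathcal S$, so the chain rule yields

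$$\mathbb E_{\mathcal S}\,\mathrm{KL}(P_0\|P_{\mathcal S})=\frac12\sum_{t=1}^N\mathbb E_{P_0}\mathbb E_{\mathcal S}\,\bar y_t^2\le\frac{N\varepsilon^2}2.$$

The event $\sup_w|\hat H_w|\le\delta$ has probability at least $3/4$ under $P_0$, and at most $1/4$ under every $P_{\mathcal S}$. By Pinsker's inequality, each divergence is at least $1/2$. ∎

## Appendix B. Proof of Theorem 1

**Part (i).** Von Neumann's inequality states that $\|f(X)\|\le\max_{|z|\le1}|f(z)|$ for a contraction $X$ and a function $f$ analytic near the closed unit disk. Applied to $X=(A_i-z_0I)/R$ and $f(z)=b(z_0+Rz)$, it gives $\|Z_i\|\le r$.

For any operator $X$ and vector $x$,

$$\|(I+cX)x\|^2-\|(cI+X)x\|^2=(1-c^2)\big(\|x\|^2-\|Xx\|^2\big).$$

Thus $b^{-1}(X)$ is a contraction when $X$ is a contraction, and an isometry when $X$ is an isometry. It follows that

$$F(\zeta)=C\,b^{-1}(\zeta Z_{w_k})\cdots b^{-1}(\zeta Z_{w_1})\,B=\sum_v a(w,v)\,G_v\,\zeta^{|v|}$$

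satisfies the hypotheses of Lemma 2. Since $F(1)=H_w$ and $\mathcal L_TF=\hat H_w$, the error bound follows.

For the second claim, take a Hilbert space with an orthonormal basis $\{e_v\}$ indexed by all words. Define isometries by $V_ie_v=e_{vi}$. Then

$$b^{-1}(V_{w_k})\cdots b^{-1}(V_{w_1})\,e_\varnothing=\sum_va(w,v)\,e_v$$

is a unit vector.

**Part (ii).** We may assume that $T$ is even, since increasing $T$ by one only changes $c_K$.

*Construction.* Let $U=\operatorname{diag}(\omega_1,\omega_2,\omega_3)$ and $e=(\sqrt{\mu_j})_{j=1}^3$. By Lemma 1, the vectors $e$ and $Ue$ are orthonormal.

Take a space with orthonormal basis $e_0,\dots,e_T,f_1,\dots,f_T$. On each subspace $E_j=\operatorname{span}(e_{j-1},e_j,f_j)$, place a unitary copy of $U$ that sends $e_{j-1}$ to $e_j$. The subspaces $E_j$ with odd $j$ are mutually orthogonal. Let $U_1$ act by these copies on them, and by $\omega_1I$ on the orthogonal complement of their sum. Define $U_2$ in the same way from the even $j$. Set

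$$A_i=b^{-1}(rU_i)\ \ (i=1,2),\qquad A_i=\lambda_1I\ \ (i>2),\qquad B=e_0,\qquad C=e_T^*.$$

These modes are normal, with eigenvalues among $\lambda_1,\lambda_2,\lambda_3$.

*Words with few runs.* Let $W_j=\operatorname{span}(e_0,\dots,e_j,f_1,\dots,f_j)$. Every power of a single mode maps $W_j$ into $W_{j+1}$. A word with fewer than $T$ runs therefore maps $e_0$ into $W_{T-1}$, which is orthogonal to $e_T$. Its Markov parameter is zero.

*A large Markov parameter.* With $Z_i=rU_i$, direct multiplication gives

$$(I+cZ_2)(I-A_2A_1)(I+cZ_1)=(1-c^2)(I-Z_2Z_1).$$

Also $U_2e_0=\omega_1e_0$ and $e_T^*U_1=\omega_1e_T^*$. Inverting the identity and writing $W=U_2U_1$, we obtain

$$\sum_{j\ge0}C(A_2A_1)^jB=\frac{(1+cr\omega_1)^2}{1-c^2}\ e_T^*(I-r^2W)^{-1}e_0. \tag{B.1}$$

The first factor has modulus at least $(1-|c|r)^2/(1-c^2)\ge1-r^2$. Since $W^je_0=e_{2j}$ for $j\le T/2$, the second factor equals

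$$r^T\,e_T^*(I-r^2W)^{-1}e_T.$$

Its real part is at least $r^T/2$, because $W$ is unitary and $\operatorname{Re}(1-z)^{-1}\ge1/2$ for $|z|<1$. Thus (B.1) has modulus at least $(1-r^2)r^T/2$.

The $j$-th term on the left of (B.1) has modulus at most $\rho^{2j}$. Let

$$J=\Big\lceil\tau\Big(Tg+\log\frac{4\tau}{1-r^2}\Big)\Big\rceil.$$

The terms with $j\ge J$ contribute at most $\tau\rho^J\le(1-r^2)r^T/4$. One of the first $J$ terms therefore has modulus at least $(1-r^2)r^T/(4J)$. Since $J=O(T)$ for fixed $K$, this proves (ii). ∎

## Appendix C. Proof of Theorem 2

Let $\psi_\zeta(\lambda)=p(\zeta)+q(\zeta)\lambda$ be the affine function of $\lambda$ with

$$\psi_\zeta(\lambda_\pm)=b^{-1}(\pm r\zeta).$$

The functions $p$ and $q$ are analytic near $|\zeta|\le1/r$ and have real Taylor coefficients. Moreover, $q(0)=0$ and $\psi_1(\lambda)=\lambda$.

For $|\zeta|\le1/r$, we have $|\psi_\zeta|\le1$ at both endpoints of $K$, and hence on all of $K$ by convexity. Since $A_i$ is symmetric, $\|\psi_\zeta(A_i)\|\le1$. Lemma 2 therefore applies to

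$$F(\zeta)=C\,\psi_\zeta(A_{w_k})\cdots\psi_\zeta(A_{w_1})\,B=\sum_{t=0}^k\binom kt p(\zeta)^{k-t}q(\zeta)^t\,S_t(w).$$

Set $\alpha_t=\binom kt\mathcal L_T(p^{k-t}q^t)$. This is zero for $t\ge T$, because $q(0)=0$. As $F(1)=H_w$, the error bound follows.

Now apply that bound to the scalar system $A_i=\lambda$, $B=C=1$. It shows that $P(\lambda)=\sum_{t<T}\alpha_t\lambda^t$ is bounded by $2$ on $K$. Bernstein's growth inequality for polynomials bounded on an interval gives

$$|P(z)|\le2\big|x+\sqrt{x^2-1}\big|^{T},\qquad x=\frac{2z-\lambda_+-\lambda_-}{\Delta},$$

with the branch of modulus at least one. For $|z|=1$, this modulus is at most $2|x|+1\le10/\Delta$. Parseval's identity and the Cauchy–Schwarz inequality give the bound on $\|\boldsymbol\alpha\|_1$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper bound

Let $Y$ be the number recorded in one episode for the word $v$. By (4), $\mathbb EY=G_v$.

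Given the dwell times, the last output is Gaussian. Since $\|A_i\|\le\bar\rho$, its mean lies in $[-1,1]$ and its variance is at most $1+\sum_{j\geq 0}\bar\rho^{2j}\le1+\bar\tau$. Applying Hoeffding's lemma to the conditional mean shows that $Y-G_v$ is sub-Gaussian with variance proxy $(2+\bar\tau)\Lambda^{2T}\le3\bar\tau\Lambda^{2T}$.

The episodes are independent and $\sum_va(w,v)^2=1$. Hence the stochastic error in each $\hat H_w$ has variance proxy $3\bar\tau\Lambda^{2T}/M$. There are fewer than $m^{k_0}$ words of length less than $k_0$. The probability that one of their stochastic errors exceeds $\delta/2$ is at most

$$2m^{k_0}\exp\Big(-\frac{M\delta^2}{24\bar\tau\Lambda^{2T}}\Big)\le\frac18.$$

By Theorem 1, their bias is at most $r^T\le\delta/2$. Longer words satisfy $|H_w|\le\bar\rho^{k_0}\le\delta$.

The mean dwell time is

$$\frac{1+|c|}{(1-|c|)\Lambda}\le\frac1{1-|c|}\le\bar\tau.$$

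The expected number of steps is therefore at most $(2+T\bar\tau)m^TM$. By Markov's inequality, the algorithm is aborted with probability at most $1/8$. Thus $N(\delta)\le8(2+T\bar\tau)m^TM$, which gives the upper bound in (7).

### D.2 A block that responds only to many distinct modes

We build a system from a signed measure whose low-order marginals vanish. Such measures are a standard tool for lower bounds on polynomial degree; see Bogdanov et al. (2016). The point here is a choice that retains the amplitude $r^d$.

**Lemma 4.** *Let $d\ge1$ and $L=\lceil\tau(dg+\log2\tau)\rceil$. There are an integer $k$ with $d\le k<L$, diagonal matrices $D_1,\dots,D_k$ with diagonal entries in $\{\lambda_1,\lambda_2,\lambda_3\}$, and unit vectors $p,q\in\mathbb C^{3^k}$ such that:*

(a) *$q^*D_{i_1}\cdots D_{i_\ell}\,p=0$ whenever $i_1,\dots,i_\ell$ take fewer than $d$ distinct values. In particular, $q^*p=0$.*

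(b) *$|q^*D_k\cdots D_1p|\ge r^d/(2L^2)$.*

*Proof.* With the data of Lemma 1, define

$$f(z_1,z_2,z_3)=\sum_{j=1}^3\mu_j\bar\omega_j\,b(z_j).$$

This function is analytic near the closed unit polydisk and bounded by one on it. It vanishes on the diagonal $z_1=z_2=z_3$, and it equals $r$ at $\boldsymbol\lambda=(\lambda_1,\lambda_2,\lambda_3)$.

The homogeneous part of $f^d$ of degree $k$ is

$$F_k(z)=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta}z)^d\,e^{-ik\theta}\,d\theta.$$

Thus $|F_k|\le1$ on the polydisk, and $|F_k(\boldsymbol\lambda)|\le\rho^k$ by homogeneity. Differentiating under the integral shows that all derivatives of $F_k$ of order less than $d$ vanish at $(1,1,1)$.

We have $\sum_kF_k(\boldsymbol\lambda)=r^d$ and $\sum_{k\ge L}\rho^k\le\tau e^{-L/\tau}\le r^d/2$. Hence some $k<L$ satisfies

$$|F_k(\boldsymbol\lambda)|\ge\frac{r^d}{2L}.$$

Fix this $k$. Since $F_k$ is nonzero and has a zero of order at least $d$, we have $k\ge d$.

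The polynomial $F_k$ has $\binom{k+2}2\le L^2$ coefficients. By Parseval's identity their $\ell_2$ norm is at most one, so their $\ell_1$ norm is at most $L$. Spread each coefficient evenly over the orderings of its monomial. This gives

$$F_k(z)=\sum_{J\in[3]^k}\nu(J)\,z_{J_1}\cdots z_{J_k},\qquad\|\nu\|_1\le L,$$

where $\nu$ is invariant under permutations of the $k$ coordinates. For $s<d$,

$$0=\partial_{j_1}\cdots\partial_{j_s}F_k(1,1,1)=\frac{k!}{(k-s)!}\sum_{J:\ J_1=j_1,\dots,J_s=j_s}\nu(J).$$

By symmetry, $\nu$ therefore annihilates every function of fewer than $d$ coordinates.

Let $D_i=\operatorname{diag}(\lambda_{J_i})_{J\in[3]^k}$. Choose $p$ and $q$ with $|p_J|=|q_J|$ and $\bar q_Jp_J=\nu(J)/\|\nu\|_1$. These are unit vectors, and (a) holds. Finally, $q^*D_k\cdots D_1p=F_k(\boldsymbol\lambda)/\|\nu\|_1$, which gives (b). ∎

### D.3 A chain of blocks with hidden labels

A single block needs more modes as $\delta$ decreases. To keep $m$ fixed, we connect many blocks in series. Assume $m\ge2\tau L$, so that $k\le m-1$.

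Take the orthogonal sum of $h$ copies of the block, and let $p_j,q_j$ be the copies of $p,q$. Choose independent, uniformly random injections $\phi_1,\dots,\phi_h:[k]\to[m-1]$.

For $\sigma<m$, let $A_\sigma$ be block diagonal. Its $j$-th block is $D_i$ if $\sigma=\phi_j(i)$, and $\lambda_1I$ if $\sigma$ is outside the range of $\phi_j$. The last mode links the blocks:

$$A_m=\lambda_1I+\frac{\lambda_2-\lambda_1}2\sum_{j<h}(q_j+p_{j+1})(q_j+p_{j+1})^*. \tag{D.1}$$

The vectors $q_j+p_{j+1}$ are mutually orthogonal and have norm $\sqrt2$. So $A_m$ is normal, with eigenvalues in $\{\lambda_1,\lambda_2\}$. With $B=p_1$ and $C=q_h^*$, the system is $K$-normal.

*One Markov parameter is large.* Consider the word formed by the strings $\phi_j(1)\cdots\phi_j(k)$, for $j=1,\dots,h$, separated by single letters $m$. To reach block $h$, each of its $h-1$ letters $m$ must advance one block. Its Markov parameter is therefore

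$$\Big(\frac{\lambda_2-\lambda_1}2\Big)^{h-1}\big(q^*D_k\cdots D_1p\big)^h.$$

By Lemmas 1 and 4, its modulus is at least $\Theta^h$, where

$$\Theta=\frac{r^{d+1}}{8\tau L^2}.$$

*A fixed word rarely responds.* Fix a word $w$ of length $\ell$. In $CA_wB$, expand each $A_m$ by (D.1) into $\lambda_1I$ and multiples of the rank-one matrices $xy^*$ with $x,y\in\{q_j,p_{j+1}\}$. In each resulting term, the rank-one factors cut $w$ into consecutive pieces, and each piece acts block diagonally.

A nonzero term thus describes a walk from $p_1$ to $q_h$ on the path

$$p_1-q_1-p_2-q_2-\cdots-p_h-q_h.$$

A rank-one factor stays at a vertex or crosses an edge $q_j-p_{j+1}$. A piece stays at a vertex or crosses an edge $p_j-q_j$. The walk must cross from $p_j$ to $q_j$ for every $j$, and the first such crossings occur in increasing order of $j$. By Lemma 4(a), the piece making that crossing contains $d$ distinct letters from the range of $\phi_j$.

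Consequently, if $H_w\ne0$, there are $dh$ positions in $w$ with the following property. When they are split, in order, into $h$ groups of $d$, the $j$-th group carries distinct letters from the range of $\phi_j$. For a fixed set of positions, this has probability at most $(k/(m-1))^{dh}\le(2L/m)^{dh}$. Since always $|H_w|\le\rho^\ell$, a union bound gives

$$\mathbb E|H_w|^2\le\varepsilon_\ell^2:=\rho^{2\ell}\binom\ell{dh}\Big(\frac{2L}m\Big)^{dh}.$$

The Cauchy–Schwarz inequality and the identity $\sum_\ell\binom\ell s\rho^\ell=\rho^s\tau^{s+1}$ yield

$$\Big(\sum_\ell\varepsilon_\ell\Big)^2\le\Big(\frac{2L}m\Big)^{dh}\Big(\sum_\ell\rho^\ell\Big)\Big(\sum_\ell\binom\ell{dh}\rho^\ell\Big)\le\tau^2\Big(\frac{2\tau L}m\Big)^{dh}.$$

Lemma 3 now gives $N(\delta)\ge\tau^{-2}\big(m/(2\tau L)\big)^{dh}$ whenever $2\delta<\Theta^h$. Take the largest such $h$ and let $\delta\to0$. Then

$$\kappa_-\ge\frac{d\log\big(m/(2\tau L)\big)}{(d+1)g+\log(8\tau L^2)}. \tag{D.2}$$

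### D.4 Choice of the block size

Apply Lemma 3 to the scalar system $A_i=\lambda_1$, $B=1$, $C=3\delta$. It gives $N(\delta)\ge(3\delta\tau)^{-2}$ for $\delta\le1/3$, so $\kappa_-\ge2$. This proves the lower bound in (7) when $g\ge\log m$.

Suppose now that $g<\log m$. Put $X=2\tau\log2m>e$ and $d=\lceil\tau\log m\rceil$. Since $g\ge\log(1/\rho)\ge1/\tau$, we have $dg\ge\log m$. Also $d\le X$, $\tau\le X/2$ and $g\le X/2$. Hence

$$L\le\frac{X^3}4+\frac{X^2}2+1\le X^3,\qquad2\tau L\le X^4,\qquad8\tau L^2\le X^9.$$

If $m\le X^4$, the lower bound in (7) is negative and there is nothing to prove. Otherwise (D.2) applies. Using $1/d\le\log X/\log m$, we obtain

$$g\,\kappa_-\ge\frac{\log m-4\log X}{1+10\log X/\log m}\ge\log m-14\log X.\qquad∎$$

## Appendix E. Proof of Theorem 4

All three upper bounds follow from (7). In (i), $c=0$ and $r=\rho$. In (ii), $2g\le\log4$. In (iii), $\rho=1/\cosh g\ge1-g^2/2$.

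For the lower bounds, take an orthonormal basis $\{e_v\}$ indexed by the words of length at most $h$ over $s$ letters. Let $B=e_\varnothing$. Let $C=e_v^*$, where $v$ is uniform among the $s^h$ words of length $h$. For any fixed normal modes with eigenvalues in $K$,

$$\mathbb E|H_w|^2\le s^{-h}\|A_wB\|^2\le s^{-h}\rho^{2|w|}.$$

Suppose that, for every $v$ with $|v|<h$ and every $i\in[s]$, some product of modes sends $e_v$ to $\Theta e_{vi}$, where $0<\Theta<1$ does not depend on $h$. Then Lemma 3 gives $N(\delta)\ge s^h/\tau^2$ for $2\delta<\Theta^h$. Therefore

$$\kappa_-\ge\frac{\log s}{\log(1/\Theta)}. \tag{E.1}$$

**Part (i).** Take $s=m$. Extend the injection $e_v\mapsto e_{vi}$, defined for $|v|<h$, to a permutation matrix $V_i$. Let $A_i=\rho V_i$, so that $\Theta=\rho$.

Here $H_w=0$ for $|w|<h$, so Lemma 3 applies with $\varepsilon=\tau\rho^hm^{-h/2}$. This gives $N(\delta)\ge\tau^{-2}m^h\rho^{-2h}$ for $2\delta<\rho^h$, which is the exponent (1).

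**Part (ii).** Changing the sign of all modes if necessary, assume $c\ge0$. Write $b^{-1}(re^{i\pi/2})=\varrho e^{i\theta}$, where $0<\theta\le\pi/2$. Direct calculation gives

$$1-\varrho^2=\frac{(1-c^2)(1-r^2)}{1+c^2r^2},\qquad\varrho\sin\theta=\frac{r(1-c^2)}{1+c^2r^2}.$$

Hence $\sinh\log(1/\varrho)=\sin\theta\,\sinh g$, and so $\log(1/\varrho)\le\theta\sinh g$. Since $z_0\ge0$, the whole arc $\{\varrho e^{i\varphi}:|\varphi|\le\theta\}$ lies in $K$.

Take $s=m$ and $k=\lceil\pi/\theta\rceil\le3\pi/(2\theta)$. With $V_i$ as in (i), let $A_i=\varrho V_i^{1/k}$, using the principal root. These modes are normal, and their eigenvalues lie on the arc. Since $A_i^k=\varrho^kV_i$, we may take $\Theta=\varrho^k$. For $g\le\log2$,

$$\log\frac1\Theta\le\frac{3\pi}2\sinh g\le6g.$$

Now (E.1) applies.

**Part (iii).** We use the classical device of turning a vector by a sequence of nearby projections; see, for example, Paszkiewicz (2012). Let $k=\lceil\sqrt\tau\rceil$, so that $2\le k\le2\sqrt\tau$. Let $s=\lfloor m/(2k)\rfloor$, which is at least $\sqrt m$ because $m\ge64\tau$.

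For $i\in[s]$, $\epsilon\in\{0,1\}$ and $j\in[k]$, let $P_{i,\epsilon,j}$ be the orthogonal projection onto the span of the orthonormal vectors

$$\cos\frac{j\pi}{2k}\,e_v+\sin\frac{j\pi}{2k}\,e_{vi},\qquad|v|<h,\quad|v|\equiv\epsilon\pmod2.$$

Use the $2sk\le m$ matrices $\rho P_{i,\epsilon,j}$ as modes, and set any remaining modes to zero. With $\epsilon\equiv|v|$, applying them for $j=1,\dots,k$ sends $e_v$ to $\Theta e_{vi}$, where $\Theta=\big(\rho\cos\frac\pi{2k}\big)^k$.

We have $\log(1/\rho)\le2/\tau$, and $-\log\cos x\le x^2$ on $[0,\pi/4]$. Thus

$$\log\frac1\Theta\le\frac{2k}\tau+\frac{\pi^2}{4k}\le\frac{6.5}{\sqrt\tau}.$$

By (E.1), $\kappa_-\ge\sqrt\tau\,\log m/13$. ∎
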